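# Optimal estimation of high-dimensional BEKK-ARCH models with finite-variance returns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse BEKK-ARCH models are known to be estimable at the rate $T^{-\epsilon/(1+\epsilon)}$, up to logarithms, when the returns are mixing and have $4+4\epsilon$ moments. This paper attains that rate in polynomial time when the returns have a finite variance and the innovations have $2+2\epsilon$ moments. No mixing condition is imposed, and the regressors may have infinite variance. With $N$ assets and sparsity $s$, the Frobenius error of the lag coefficients is of order $\sqrt sN\{\log(N/\delta)/T\}^{\epsilon/(1+\epsilon)}$ with probability $1-\delta$. A lower bound within the BEKK-ARCH class matches this for $\delta\le 1/N$. A second estimator attains the root-$T$ rate, up to logarithms, under exactly the earlier assumptions and for every $\epsilon>0$.

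## 1 Introduction

The BEKK model of Engle and Kroner (1995) is a standard description of the conditional covariance of asset returns. Its feedback produces heavy tails even when the innovations are Gaussian. Moment conditions on the returns therefore restrict the coefficients, and they exclude the models in which volatility clustering is strongest.

The closest earlier work is Chen, Lin and Zhu (2025), cited below as CLZ. They write an $N$-dimensional BEKK-ARCH($p$) model as a vector autoregression (VAR) of dimension $d=N(N+1)/2$, and fit a Lasso to truncated returns. Suppose that the returns are geometrically mixing, with moments of order $4+4\epsilon$ bounded by $M$, where $\epsilon\in(0,1]$. Their Theorem 1 states that

$$
\|\widehat\Theta-\Theta^*\|_{\rm F}\lesssim \frac{s^{3/2}N\|\Theta^*\|_{1,\infty}}{\lambda_{\min}(\Gamma_x)}\left(\frac{M^{1/\epsilon}\log(pd+1)}{T_{\rm eff}}\right)^{\epsilon/(1+\epsilon)},\qquad T_{\rm eff}=\frac{T}{\log^2T}. \tag{1}
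$$

Here $\Theta^*$ is the coefficient matrix, $s$ is its column sparsity, and $\Gamma_x$ is the second-moment matrix of the regressors. Two issues remain.

- **(L1) (moments)** The bound needs more than four moments of the returns, and eight to reach the root-$T$ rate.
- **(L2) (optimality)** The accompanying lower bound ranges over general mixing processes. It does not determine the optimal rate for BEKK models.

Concerning (L1), weighting by past observations relaxes moment conditions in fixed dimension (Horváth and Liese, 2004; Ling, 2007). In high dimension one does not know which observations should enter the weights. Poignard and Fermanian (2021) studied penalized least squares for multivariate ARCH models. The robust VAR estimators of Wang and Tsay (2023) and Dijk and Cho (2025) need more than two moments of the regressors. For independent data, Zhou et al. (2026) showed that the final rate is governed by the noise tail, again for regressors with more than two moments. In a BEKK model the regressors are products of returns, so these conditions all require more than four moments of the returns.

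Concerning (L2), the exponent $\epsilon/(1+\epsilon)$ arises from rare-event constructions for means and regressions (Devroye et al., 2016; Sun et al., 2020). We carry out such a construction inside the BEKK-ARCH class, with independent innovations.

Our estimator multiplies truncated residuals by bounded, predictable instruments that nearly invert the design. Several of its ingredients are borrowed. Sign instruments appear in So and Shin (1999). Approximate inversion of the design is the debiasing idea of Javanmard and Montanari (2014), made predictable by Deshpande et al. (2018, 2019). The signs are chosen by the hyperbolic cosine strategy of Spencer (1977). Repeated robust correction on fresh data is used by Zhou et al. (2026) and Tajdini et al. (2026). The analysis uses drift functions (Meyn and Tweedie, 1993) and a conditional small-ball condition of the type in Simchowitz et al. (2018).

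The paper makes three contributions. First, Theorem 1 replaces $4+4\epsilon$ moments of the returns by a finite variance and $2+2\epsilon$ moments of the innovations. It also lowers the power of $s$, replaces $T_{\rm eff}$ by $T$, and bounds every entry. Second, Theorem 2 shows that the resulting rate for the lag coefficients is sharp in $s$, $N$, $T$ and the confidence level. Third, Theorem 3 raises the exponent in (1) to $1/2$ without changing the assumptions of CLZ.

Section 2 defines the estimators and Section 3 specifies their tuning. Section 4 states the results and Section 5 concludes. The proofs are in the Supplementary Material.

We write $\|\cdot\|_{\infty,\infty}$ for the largest absolute entry of a matrix and $\|\cdot\|_{1,\infty}$ for its largest column $\ell_1$-norm. The $k$th unit vector is $\iota_k$, and $\operatorname{sign}(0)=0$. The truncation $\psi_\tau(x)=\operatorname{sign}(x)\min\{|x|,\tau\}$ and the function $\sinh$ act entrywise on vectors.

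## 2 Methodology

### 2.1 BEKK-ARCH model and its regression form

We observe $r_{1-p},\dots,r_T\in\mathbb R^N$ from

$$
r_t=\Sigma_t^{1/2}\eta_t,\qquad \Sigma_t=\Omega+\sum_{i=1}^p\sum_{k=1}^{K_i}A_{ik}r_{t-i}r_{t-i}^\top A_{ik}^\top,\qquad t\in\mathbb Z. \tag{2}
$$

Here $\Omega\succ0$. The $\eta_t$ are i.i.d. with mean zero and identity covariance, and $\eta_t$ is independent of $\mathcal F_{t-1}=\sigma(r_{t'}:t'<t)$.

Let $D=pd$, $y_t=\operatorname{vech}(r_tr_t^\top)$ and $x_t=(1,y_{t-1}^\top,\dots,y_{t-p}^\top)^\top$. The coordinates of $x_t$ are indexed by $0,\dots,D$, and those of $y_t$ by pairs $j=(a,b)$ of assets. Then

$$
y_{t,j}=x_t^\top\theta_j^*+e_{t,j},\qquad x_t^\top\theta_j^*=\Sigma_{t,ab},\qquad \mathbb E(e_{t,j}\mid\mathcal F_{t-1})=0. \tag{3}
$$

The $\theta_j^*$ are the columns of $\Theta^*=(\omega^*,\Phi^*)^\top$, where $\omega^*=\operatorname{vech}\Omega$ and $\Phi^*=(\Phi_1^*,\dots,\Phi_p^*)$ contains the lag coefficients. As in CLZ, each $\theta_j^*$ has at most $s$ nonzero entries. If every row of every $A_{ik}$ has at most $s_A$ nonzero entries, one may take $s=1+s_A^2K$, where $K=\sum_iK_i$.

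### 2.2 Estimation

Divide the sample into $J$ consecutive stages of length $n=L^2$, discarding any remainder. Start from $\Theta^{(0)}=0$. At stage $m$, write $\Theta=\Theta^{(m-1)}$, and split the time set $I$ of the stage into consecutive blocks $I_1,\dots,I_L$ of length $L$. For a column $j=(a,b)$ and $t\in I$, define

$$
\tilde x_t=\psi_{\tau_0}(x_t),\qquad u_t=\psi_\tau(y_{t,j}-x_t^\top\theta_j),\qquad w_t=\mathbb 1\{x_t^\top\theta_{aa}\le H,\ x_t^\top\theta_{bb}\le H\}.
$$

The weight $w_t$ removes the times at which either fitted variance is large.

For each $k\in\{1,\dots,D\}$ we construct an instrument $z_t$. Set $S_0=0\in\mathbb R^{D+1}$ and, for $h=1,\dots,L$,

$$
\begin{gathered}
v_h=\frac{\sinh(\mu S_{h-1})}{\sum_{l=0}^D\cosh(\mu S_{h-1,l})},\qquad z_t=Zw_t\operatorname{sign}(v_h^\top\tilde x_t)\quad(t\in I_h),\\
S_h=S_{h-1}+\iota_k-\frac1L\sum_{t\in I_h}z_t\tilde x_t .
\end{gathered} \tag{4}
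$$

Each $z_t$ is bounded and $\mathcal F_{t-1}$-measurable, and the recursion steers $n^{-1}\sum_{t\in I}z_t\tilde x_t$ towards $\iota_k$. The $k$th coefficient is updated by

$$
\bar\theta_{j,k}=\theta_{j,k}+\frac1n\sum_{t\in I}z_tu_t,\qquad \theta^{(m)}_{j,k}=\bar\theta_{j,k}\,\mathbb 1\{|\bar\theta_{j,k}|>\lambda_m\}. \tag{5}
$$

The intercept is then updated by

$$
\theta_{j,0}^{(m)}=\theta_{j,0}+\frac{\sum_{t\in I}w_t\{u_t-\sum_{k\ge1}\tilde x_{t,k}(\theta^{(m)}_{j,k}-\theta_{j,k})\}}{\max\{1,\sum_{t\in I}w_t\}}. \tag{6}
$$

The estimator is $\widehat\Theta=(\widehat\omega,\widehat\Phi)^\top=\Theta^{(J)}$.

### 2.3 Recovering a BEKK coefficient matrix

Consider a lag with $K_i=1$, and write $A=A_{i1}$. The quantity $F(a,b;f,g)=A_{af}A_{bg}+A_{ag}A_{bf}$ is an entry of $\Phi_i^*$ if $f\ne g$, and twice an entry if $f=g$. Define $\widehat F$ from $\widehat\Phi_i$ in the same way. Choose $(a,f)$ to maximize $\widehat F(a,a;f,f)$, put $\widehat\alpha=\{\widehat F(a,a;f,f)/2\}^{1/2}$, and set

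$$
\bar A_{bg}=\frac{\widehat F(a,b;f,g)}{\widehat\alpha}-\frac{\widehat F(a,a;f,g)\,\widehat F(a,b;f,f)}{4\widehat\alpha^3}. \tag{7}
$$

If the maximum is not positive, set $\bar A=0$. The estimator $\widehat A$ keeps the $s_A$ entries of largest magnitude in each row of $\bar A$.

## 3 Implementation Issues

### 3.1 Algorithm

Steps (4)–(6) are explicit and need no optimization routine. Each pair $(j,k)$ costs $O(D)$ operations per time point. The total cost is $O(TdD^2)$ for any sparsity, and the pairs can be processed in parallel.

### 3.2 Tuning parameters

The tuning uses the constants of Assumptions 1–3 below, but not $s$. For $\delta\in(0,1/2]$, let

$$
\Lambda=\log\frac{D+1}{\delta},\qquad \lambda=\Big(\frac\Lambda T\Big)^{\epsilon/(1+\epsilon)},\qquad \gamma=\epsilon\min\Big\{1,\frac{\log(1/\rho)}{2\log\kappa}\Big\},\qquad \beta=\frac{\gamma\epsilon}{96}.
$$

We take

$$
\begin{gathered}
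J=\lceil1/(4\beta)\rceil,\quad L=\lfloor\sqrt{T/J}\rfloor,\quad \tau=(T/\Lambda)^{1/(1+\epsilon)},\quad \tau_0=T^{\epsilon/24},\\
Z=8p/\nu^2,\quad \mu=\frac{\sqrt{\Lambda/L}}{2Z\tau_0},\quad \lambda_m=C_1\max\{\lambda,T^{-2m\beta}\}.
\end{gathered} \tag{8}
$$

First $H$ and then $C_1$ are chosen as sufficiently large constants. Unless stated otherwise, constants depend only on $(\epsilon,\kappa,\rho,M_2,\nu,p)$.

## 4 Theoretical Analysis

### 4.1 Error bounds for the instrumental estimator

**Assumption 1 (Innovations).** For some $\epsilon\in(0,1]$ and $\kappa>1$, $\mathbb E|v^\top\eta_t|^{2+2\epsilon}\le\kappa$ for all unit vectors $v$.

**Assumption 2 (Finite variance).** The process $\{r_t\}$ is covariance stationary. For some $\rho\in(0,1)$ and $\Xi\succeq0$,

$$
\Omega+\sum_{i,k}\rho^{-i}A_{ik}\Xi A_{ik}^\top\preceq\Xi,\qquad \max_a\Xi_{aa}\le M_2 .
$$

**Assumption 3 (Nondegeneracy).** For some $\nu\in(0,1]$, all $t$ and all $\mathcal F_{t-p-1}$-measurable $v\in\mathbb R^{D+1}$,

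$$
\mathbb P\Big(|v^\top x_t|\ge\nu\max_{k\ge1}|v_k|\ \Big|\ \mathcal F_{t-p-1}\Big)\ge\nu .
$$

Every covariance stationary model satisfies Assumption 2, with $\Xi=2\mathbb E(r_tr_t^\top)$ and $\rho$ close to one. The constants $\rho$ and $M_2$ make this property uniform in $N$. Assumption 3 takes the place of a lower bound on $\lambda_{\min}(\Gamma_x)$, since $\Gamma_x=\mathbb E(x_tx_t^\top)$ need not exist. It follows from conditions on $\Omega$ and the innovations.

**Proposition 1 (Sufficient conditions for nondegeneracy).**

*(i) Suppose that $\max_a(\Omega^{-1})_{aa}\le M_0$, where $M_0\ge1$, and that for all symmetric $B$ and real $c$,*

$$
\mathbb P\{|\eta_t^\top B\eta_t-\operatorname{tr}B+c|\ge\nu_0(|c|+\|B\|_{\rm op})\}\ge\nu_0>0. \tag{9}
$$

*Then Assumption 3 holds with $\nu=\{\nu_0/(K+1)\}^p/(2M_0)$.*

*(ii) Let $\eta_t=\zeta\xi$, where the scalar $\zeta>0$ is independent of $\xi$ and $\mathbb E\zeta^2=1$. Suppose that $\xi$ has i.i.d. standardized coordinates with more than four moments, and that $\xi_1^2$ is not constant. Then (9) holds with $\nu_0$ independent of $N$.*

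Part (ii) covers Gaussian and Laplace innovations, and standardized multivariate $t$ innovations with any number of degrees of freedom above two.

**Theorem 1 (Upper bounds with finite-variance returns).** *Suppose that Assumptions 1–3 hold and that the tuning is (8). There is a constant $T_0$ such that, if $T\ge T_0$, $s\le T^\beta$ and $\Lambda\le T^{1/3}$, the following holds with probability at least $1-\delta$. The support of $\widehat\Phi$ is contained in that of $\Phi^*$, and*

$$
\|\widehat\Phi-\Phi^*\|_{\infty,\infty}\le C\lambda,\qquad \|\widehat\omega-\omega^*\|_\infty\le Cs\lambda .
$$

*Consequently,*

$$
\|\widehat\Phi-\Phi^*\|_{\rm F}\le C\sqrt s\,N\Big(\frac\Lambda T\Big)^{\epsilon/(1+\epsilon)},\qquad \|\widehat\Theta-\Theta^*\|_{\rm F}\le CsN\Big(\frac\Lambda T\Big)^{\epsilon/(1+\epsilon)} .
$$

We compare this with (1) in three respects.

First, the root-$T$ rate now requires four moments of the innovations and a finite variance of the returns. For example, take Gaussian innovations and $\Sigma_t=I+a\,r_{t-1}r_{t-1}^\top$. Each coordinate is then an ARCH(1) process. The bound (1) has exponent $1/2$ only for $a<105^{-1/4}\approx0.31$, and is unavailable for $a\ge3^{-1/2}\approx0.58$. Theorem 1 gives the root-$T$ rate for every $a\in[0,1)$.

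Second, the factor $\lambda_{\min}^{-1}(\Gamma_x)$ in (1) can grow with $N$. For i.i.d. $N(0,I)$ returns, the linear combination $\|r_{t-1}\|_2^2-N$ of the regressors shows that $\lambda_{\min}(\Gamma_x)\le2/(N+1)$. The constant $\nu$ does not depend on $N$ in this example.

Third, the entrywise bound allows $N$ to be exponential in $T^{1/3}$. It gives exact recovery of the support, and hence of the lag order, when all nonzero entries of $\Phi^*$ exceed $C\lambda$ in magnitude.

For the lower bound, let $\mathsf P$ be the class of models (2) with column sparsity $s$ that satisfy Assumptions 1–3 with $(\kappa,\rho,M_2,\nu)=(12,1/2,8,\nu_p)$. Here $\nu_p>0$ is a sufficiently small constant depending only on $p$.

**Theorem 2 (Minimax lower bound in the BEKK-ARCH class).** *Let $2\le s\le N^2/8$, $e^{-T}\le\delta\le1/4$ and $\underline\lambda=\{\log(1/\delta)/T\}^{\epsilon/(1+\epsilon)}$. There is a constant $c>0$ such that*

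$$
\inf_{\widetilde\Phi}\sup_{\mathbb P\in\mathsf P}\mathbb P\big(\|\widetilde\Phi-\Phi^*\|_{\rm F}\ge c\sqrt s\,N\underline\lambda\big)\ge\delta .
$$

*The same holds for the events $\|\widetilde\Phi-\Phi^*\|_{\infty,\infty}\ge c\underline\lambda$ and $\|\widetilde\omega-\omega^*\|_2\ge cN\underline\lambda$.*

When $\delta\le1/N$ we have $\lambda\asymp\underline\lambda$. Both bounds for $\Phi^*$ in Theorem 1 are then optimal up to constants. The bound for the whole of $\Theta^*$ is optimal for fixed $s$.

### 4.2 Error bounds under the original assumptions

Uniformly in $N$, Assumptions 1–3 and those of CLZ are not nested. Bounded instruments also improve (1) under the assumptions of CLZ alone. Let $\varphi=\lambda_{\min}(\Gamma_x)$ and

$$
\tau_1=(8sM/\varphi)^{1/(2\epsilon)},\qquad \sigma^2=M\tau_1^{2-2\epsilon},\qquad \tau_2=\sigma\sqrt{T_{\rm eff}/\Lambda}.
$$

Define

$$
\widehat Q_{kl}=\frac1T\sum_{t=1}^T\psi_{\tau_2}\{\psi_{\tau_1}(x_{t,k})x_{t,l}\},\qquad \widehat g_{j,k}=\frac1T\sum_{t=1}^T\psi_{\tau_2}\{\psi_{\tau_1}(x_{t,k})y_{t,j}\}.
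$$

Let $\check\theta_j$ minimize $\|\theta\|_1$ subject to $\|\widehat g_j-\widehat Q\theta\|_\infty\le\lambda'$. This is a Dantzig selector (Candès and Tao, 2007) with instruments, in the spirit of Gautier and Tsybakov (2012).

**Theorem 3 (Root-$T$ rate under $4+4\epsilon$ moments).** *Suppose that $\{r_t\}$ is strictly stationary, with mixing coefficients $\alpha(h)\le C_\alpha\bar\zeta^h$ for some $\bar\zeta<1$. Suppose also that $\max_a\mathbb E|r_{t,a}|^{4+4\epsilon}\le M$, where $M\ge1$ and $\epsilon\in(0,1]$, and that $\varphi>0$. Take $\lambda'=C'(1+\|\Theta^*\|_{1,\infty})\sigma\sqrt{\Lambda/T_{\rm eff}}$ with $C'$ large enough. For all $T\ge3$, with probability at least $1-\delta$,*

$$
\|\check\Theta-\Theta^*\|_{\rm F}\le C\,\frac{s^{1/(2\epsilon)}N(1+\|\Theta^*\|_{1,\infty})}{\varphi^{(1+\epsilon)/(2\epsilon)}}\left(\frac{M^{1/\epsilon}\Lambda}{T_{\rm eff}}\right)^{1/2}.
$$

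*Here $C$ and $C'$ depend only on $(\epsilon,C_\alpha,\bar\zeta,p)$.*

To compare the two bounds, take $\delta=1/(D+1)$ and $\|\Theta^*\|_{1,\infty}\gtrsim1$, and let $\varrho$ be the last factor in (1). The new bound is of the order of (1) times $s^{-1}(s\varrho/\varphi)^{(1-\epsilon)/(2\epsilon)}$. The bound (1) improves on the trivial bound $N\|\Theta^*\|_{1,\infty}$ only if $s^{3/2}\varrho/\varphi\lesssim1$, so Theorem 3 is at least as sharp throughout that range. In particular, for $\epsilon<1$ the exponent in (1) is not the minimax exponent for BEKK models. This does not contradict the lower bound of CLZ, which concerns a larger class.

### 4.3 Error bounds for BEKK coefficient matrices

**Corollary 1.** *Suppose that the conditions of Theorem 1 hold and $K_i=1$. Let $A=A_{i1}$ have at most $s_A$ nonzero entries per row, and put $a_*=\|A\|_{\infty,\infty}$. If $a_*^2\ge C\lambda$ for a large enough $C$, then with probability at least $1-\delta$,*

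$$
\min_\pm\|\widehat A\pm A\|_{\rm F}\lesssim a_*^{-1}\sqrt{Ns_A}\,(\Lambda/T)^{\epsilon/(1+\epsilon)} .
$$

The error scales with the square root of the number of free entries of $A$. Corollary 1 of CLZ allows $K_i>1$, but it inherits the bound (1) and assumes that their padding step is stable.

## 5 Conclusion and Discussion

For sparse BEKK-ARCH models with finite variance, the optimal rate is determined by the tails of the innovations, and it can be attained in polynomial time. The heavier tails created by volatility feedback do not affect this rate.

The results are theoretical. The exponent $\beta$ is small, the constants have not been optimized, and we make no claim about performance at practical sample sizes. Three questions remain open: the exact dependence on $s$ for the intercept, adaptation to the constants in Assumptions 1–3, and polynomial-time estimation when the returns have infinite variance.

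---

# Supplementary Material

## A Notation

Write $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$ and $\delta'=\delta/\{3J(D+1)^2\}$. In Sections B and D the conditions of Theorem 1 are in force and $T_0$ is large. Since $1\le\Lambda\le T^{1/3}$, the choices (8) give

$$
\begin{gathered}
n\asymp T,\qquad T^{-1/2}\le\lambda\le T^{-\epsilon/3},\qquad \tau^{-\epsilon}=\tau\Lambda/T=\lambda,\\
\tau_0^{-\gamma}=T^{-4\beta},\qquad \tau_0\sqrt{\Lambda/L}\le CT^{-4\beta},\qquad \log\{(D+3)/\delta'\}\le C\Lambda .
\end{gathered} \tag{A.1}
$$

## B Primary Lemmas

Lemmas B.1 and B.2 control large regressors and replace mixing. Lemma B.3 shows that the instruments nearly invert the design. Lemma B.4 controls the truncated residuals.

**Lemma B.1 (Envelopes).** *There are $\mathcal F_{t-1}$-measurable variables $G_{t,l}\ge1$, $0\le l\le D$, and a constant $\rho_1<1$ such that*

$$
|x_{t,l}|^{1+\gamma}\le G_{t,l},\qquad \mathbb EG_{t,l}\le C,\qquad \mathbb E_{t-1}G_{t+1,l}\le\rho_1G_{t,l}+C .
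$$

*Moreover, $\Sigma_{t,aa}\le G_{t,l_a}$, where $l_a$ is the index of $r_{t-1,a}^2$ in $x_t$.*

In particular,

$$
|x_{t,l}|\le G_{t,l},\qquad |x_{t,l}-\tilde x_{t,l}|\le\tau_0^{-\gamma}|x_{t,l}|^{1+\gamma}\le T^{-4\beta}G_{t,l}. \tag{B.1}
$$

**Lemma B.2 (Occupation bound).** *Let $\pi\in[0,\infty)^{D+1}$ be $\mathcal F_{t_0}$-measurable, with $\|\pi\|_1\le\bar\pi$ for a deterministic $\bar\pi$. Put $W_t=\sum_l\pi_lG_{t,l}$. For $n'\ge1$ and $\chi>0$, with probability at least $1-(D+1)e^{-\chi}$,*

$$
\sum_{t=t_0+1}^{t_0+n'}\min\{1,W_t\}\le C_0(n'\bar\pi+\chi).
$$

In the next two lemmas, $I=\{t_0+1,\dots,t_0+n\}$ is a stage and its input $\Theta$ is $\mathcal F_{t_0}$-measurable. We write $\Delta=\Theta^*-\Theta$, with columns $\Delta_j$, and fix $j=(a,b)$.

**Lemma B.3 (Approximate inversion).** *Suppose that $\Theta\equiv0$, or that $\|\Delta\|_{1,\infty}\le1$ surely. For each $k\ge1$, with probability at least $1-\delta'$, the instrument (4) satisfies*

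$$
\Big\|\frac1n\sum_{t\in I}z_t\tilde x_t-\iota_k\Big\|_\infty\le CT^{-4\beta},\qquad\text{and}\qquad \sum_{t\in I}w_t\ge\frac n2 .
$$

**Lemma B.4 (Residuals).** *Suppose that $\|\Delta\|_{1,\infty}\le R$ surely, for a deterministic $R\le T^{2\beta}$. Let $z_t$ be any $\mathcal F_{t-1}$-measurable variables with $|z_t|\le Zw_t$. With probability at least $1-\delta'$,*

$$
\Big|\frac1n\sum_{t\in I}z_t(u_t-\tilde x_t^\top\Delta_j)\Big|\le C(\lambda+T^{-4\beta}R).
$$

## C Proofs of Main Results

**Proof of Proposition 1.** (i) Write $v^\top x_t=v_0+\sum_{i=1}^pr_{t-i}^\top B_ir_{t-i}$ with symmetric $B_i$. Then $\max_i\|B_i\|_{\infty,\infty}\ge\frac12\max_{k\ge1}|v_k|$. For $0\le i\le p$, define the $\mathcal F_{t-i-1}$-measurable variable

$$
X_i=v_0+\sum_{i'\le i}\operatorname{tr}(B_{i'}\Omega)+\sum_{i'>i}r_{t-i'}^\top B_{i'}r_{t-i'} ,
$$

so that $X_0=v^\top x_t$. Fix $i\ge1$, and put $\Sigma=\Sigma_{t-i}$ and $B=\Sigma^{1/2}B_i\Sigma^{1/2}$. Then

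$$
X_{i-1}=\eta_{t-i}^\top B\eta_{t-i}-\operatorname{tr}B+c,\qquad c=X_i+\operatorname{tr}\{B_i(\Sigma-\Omega)\}.
$$

The matrix $\Sigma-\Omega$ is a sum of $K$ matrices $gg^\top\preceq\Sigma$. Each has $\|\Sigma^{-1/2}g\|_2\le1$, and hence $|g^\top B_ig|\le\|B\|_{\rm op}$. Thus $|X_i|\le|c|+K\|B\|_{\rm op}$. Also, $\Sigma^{-1}\preceq\Omega^{-1}$ gives $\|B_i\|_{\infty,\infty}\le M_0\|B\|_{\rm op}$. By (9), the $\mathcal F_{t-i}$-measurable event

$$
|X_{i-1}|\ge\frac{\nu_0}{K+1}\big(|X_i|+\|B_i\|_{\infty,\infty}/M_0\big)
$$

has probability at least $\nu_0$ given $\mathcal F_{t-i-1}$. All $p$ events therefore hold with probability at least $\nu_0^p\ge\nu$ given $\mathcal F_{t-p-1}$. Chaining the inequalities gives $|X_0|\ge\nu\max_{k\ge1}|v_k|$.

(ii) Choose $q>2$ with $\mathbb E|\xi_1|^{2q}<\infty$, and let

$$
X=\xi^\top B\xi-\operatorname{tr}B=\sum_aB_{aa}(\xi_a^2-1)+2\sum_a\xi_a\sum_{b<a}B_{ab}\xi_b .
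$$

Then $\mathbb EX=0$ and $\mathbb EX^2=\operatorname{Var}(\xi_1^2)\sum_aB_{aa}^2+2\sum_{a\ne b}B_{ab}^2\asymp\|B\|_{\rm F}^2$. Burkholder's and Minkowski's inequalities give $\|\sum_iY_i\|_{L^q}^2\le C_q\sum_i\|Y_i\|_{L^q}^2$ for martingale differences $Y_i$. Applying this to each of the three sums gives $\|X\|_{L^q}\le C\|B\|_{\rm F}$.

For any real $c'$, the $L^2$ and $L^q$ norms of $X+c'$ are therefore both of order $|c'|+\|B\|_{\rm F}$. By the Paley–Zygmund inequality, there is $c_1>0$ such that

$$
\mathbb P\{|X+c'|\ge c_1(|c'|+\|B\|_{\rm F})\}\ge c_1. \tag{C.1}
$$

Now $\eta_t^\top B\eta_t-\operatorname{tr}B+c=\zeta^2X+c+(\zeta^2-1)\operatorname{tr}B$. For some $c_2>0$, both $\{\zeta\ge1\}$ and $\{c_2\le\zeta\le1\}$ have positive probability. On one of these two events, $|c+(\zeta^2-1)\operatorname{tr}B|\ge|c|$. Conditioning on $\zeta$ in that event and using (C.1) proves (9). ∎

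**Proof of Theorem 1.** We first bound the initial error. By Lemma B.1, $\mathbb E|x_t^\top\theta_j^*|=\mathbb E|\Sigma_{t,ab}|\le C$. Assumption 3 then gives $\nu^2\max_{k\ge1}|\theta^*_{j,k}|\le C$. Since $|\Omega_{ab}|\le M_2$, it follows that $\|\Theta^*\|_{1,\infty}\le Cs$.

Put $R_m=C_2s\lambda_m$, with $C_2$ chosen below, and $\mathcal E_m=\{\|\Theta^{(m)}-\Theta^*\|_{1,\infty}\le R_m\}$. The event $\mathcal E_0$ holds surely if $C_1\ge1$ and $C_2$ is large. Since $s\le T^\beta$ and $\lambda_{m-1}\le T^{2\beta}\lambda_m$, for large $T$ and $m\ge1$ we have

$$
R_0\le T^{2\beta},\qquad R_m\le1,\qquad T^{-4\beta}R_{m-1}\le C_2T^{-\beta}\lambda_m. \tag{C.2}
$$

At stage $m$, apply the lemmas to the input that equals $\Theta^{(m-1)}$ on $\mathcal E_{m-1}$ and $\Theta^*$ elsewhere. Use Lemma B.3 for every $(j,k)$. Use Lemma B.4 for all these instruments, and also for $z_t=w_t$ in every column. Finally, Lemma B.2 with $\pi=\iota_k/\tau_0$ gives, for each $k$ and with probability at least $1-\delta'$,

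$$
\frac1n\sum_{t\in I}|\tilde x_{t,k}|\le\frac{\tau_0}n\sum_{t\in I}\min\{1,G_{t,k}/\tau_0\}\le C(1+\tau_0\Lambda/n)\le C. \tag{C.3}
$$

All these statements hold together except on an event of probability at most $3(D+1)^2\delta'=\delta/J$. Suppose that they and $\mathcal E_{m-1}$ hold.

*Lag coefficients.* By (5),

$$
\bar\theta_{j,k}-\theta^*_{j,k}=\frac1n\sum_{t\in I}z_t(u_t-\tilde x_t^\top\Delta_j)+\Big(\frac1n\sum_{t\in I}z_t\tilde x_t-\iota_k\Big)^{\!\top}\Delta_j .
$$

Its absolute value is at most $C_3(\lambda+T^{-4\beta}R_{m-1})$. Here $C_3$ is the sum of the constants in Lemmas B.3 and B.4, and does not depend on $C_1$ or $C_2$. Take $C_1\ge2C_3$. By (C.2), the error is at most $\lambda_m$ for large $T$. Thresholding therefore sets every null coefficient to zero and leaves an error of at most $2\lambda_m$ in every other.

*Intercept.* By (6),

$$
\theta^{(m)}_{j,0}-\theta^*_{j,0}=\frac{\sum_tw_t(u_t-\tilde x_t^\top\Delta_j)+\sum_tw_t\sum_{k\ge1}\tilde x_{t,k}(\theta_{j,k}^*-\theta_{j,k}^{(m)})}{\sum_tw_t}.
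$$

The first sum is at most $n\lambda_m$ in absolute value. By (C.3), the second is at most $Cns\lambda_m$. The denominator is at least $n/2$, so the intercept error is at most $Cs\lambda_m$.

Hence $\|\Theta^{(m)}-\Theta^*\|_{1,\infty}\le C_4s\lambda_m$, where $C_4$ does not depend on $C_1$ or $C_2$. With $C_2\ge C_4$, this gives $\mathcal E_m$. By induction, all $J$ stages succeed with probability at least $1-\delta$.

Since $T^{-2J\beta}\le T^{-1/2}\le\lambda$, we have $\lambda_J=C_1\lambda$, which proves the entrywise bounds. The Frobenius bounds follow because $\widehat\Phi-\Phi^*$ has at most $sd$ nonzero entries and $d\le N^2$. ∎

**Proof of Theorem 2.** Let $q$ be the largest integer with $q(q+1)/2\le s-1$. Then $q\asymp\sqrt s$ and $N'=N-q\ge N/2$. Put

$$
\varpi=\frac{\log\{1/(2\delta)\}}{2(T+p)}\le\frac12 .
$$

Under $\mathbb P_0$, let $\zeta_t=1$. Under $\mathbb P_1$, let the $\zeta_t>0$ be i.i.d., with $\zeta_t^2=1+\varpi^{-1/(1+\epsilon)}$ with probability $\varpi$ and $\zeta_t=1$ otherwise. Write $\varsigma^2=\mathbb E\zeta_t^2$, which equals $1$ under $\mathbb P_0$ and $1+\varpi^{\epsilon/(1+\epsilon)}\le2$ under $\mathbb P_1$.

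Let $(g_t,g_t')\in\mathbb R^q\times\mathbb R^{N'}$ be i.i.d. standard Gaussian vectors, independent of $\{\zeta_t\}$. Take $\eta_t=(g_t,\zeta_tg_t'/\varsigma)$ and

$$
\Omega=\begin{pmatrix}(I_q+\mathbf 1\mathbf 1^\top)^{-1}&0\\0&\varsigma^2(I_{N'}+\mathbf 1\mathbf 1^\top)\end{pmatrix},\qquad A_{11}=\varsigma\begin{pmatrix}0&0\\ \mathbf 1_{N'}\mathbf 1_q^\top&0\end{pmatrix},
$$

with no other nonzero $A_{ik}$. The stationary solution $r_t=(r_t^{(1)},r_t^{(2)})$ is

$$
r_t^{(1)}=(I_q+\mathbf 1\mathbf 1^\top)^{-1/2}g_t,\qquad r_t^{(2)}=\zeta_t\big[I_{N'}+\{1+(\mathbf 1^\top r^{(1)}_{t-1})^2\}\mathbf 1\mathbf 1^\top\big]^{1/2}g'_t . \tag{C.4}
$$

Both models have column sparsity at most $s$. We check the three assumptions.

- Given $\zeta_t$, a unit projection of $\eta_t$ is Gaussian with variance at most $\zeta_t^2$. Since $\mathbb E\zeta_t^{2+2\epsilon}\le4$, Assumption 1 holds with $\kappa=12$.
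- Since $A_{11}^2=0$, Assumption 2 holds with $\rho=1/2$ and $\Xi=\Omega+2A_{11}\Omega A_{11}^\top$. The diagonal entries of $\Xi$ are at most $4\varsigma^2\le8$, because $\mathbf 1^\top(I_q+\mathbf 1\mathbf 1^\top)^{-1}\mathbf 1\le1$.
- Proposition 1 gives Assumption 3 under $\mathbb P_0$, with $K=1$ and $M_0=2$. Under $\mathbb P_1$, the event $\zeta_{t-1}=\dots=\zeta_{t-p}=1$ has probability at least $2^{-p}$, independently of the Gaussian vectors and of the earlier $\zeta$'s. On it, (C.4) gives the same $x_t$ as under $\mathbb P_0$. Assumption 3 thus holds with $\nu$ multiplied by $2^{-p}$.

The matrix $\Phi^*$ under $\mathbb P_1$ is $1+\varpi^{\epsilon/(1+\epsilon)}$ times that under $\mathbb P_0$. The latter has $N'(N'+1)q(q+1)/4$ entries equal to $1$ or $2$. Also, $N'(N'+1)/2$ entries of $\omega^*$ change by at least $\varpi^{\epsilon/(1+\epsilon)}\gtrsim\underline\lambda$. The two models are therefore separated by at least constant multiples of $\sqrt sN\underline\lambda$, $\underline\lambda$ and $N\underline\lambda$ in the three losses.

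By (C.4), every event $\mathcal E$ determined by the sample satisfies

$$
\mathbb P_1(\mathcal E)\ge(1-\varpi)^{T+p}\,\mathbb P_0(\mathcal E)\ge e^{-2\varpi(T+p)}\,\mathbb P_0(\mathcal E)=2\delta\,\mathbb P_0(\mathcal E).
$$

Let $\mathcal E$ be the event that the estimator is less than half the separation away from the parameter of $\mathbb P_0$. If $\mathbb P_0(\mathcal E)\le1/2$, the claim holds under $\mathbb P_0$. Otherwise $\mathbb P_1(\mathcal E)\ge\delta$, and on $\mathcal E$ the error under $\mathbb P_1$ is at least half the separation. ∎

**Proof of Theorem 3.** Let $Q=\mathbb E\{\psi_{\tau_1}(x_t)x_t^\top\}$ and $g_j=\mathbb E\{\psi_{\tau_1}(x_t)y_{t,j}\}$. By (3), $Q\theta_j^*=g_j$ exactly. All coordinates of $x_t$ and $y_t$ have $(2+2\epsilon)$th moments at most $M$. Hölder's inequality gives

$$
\|Q-\Gamma_x\|_{\infty,\infty}\le M\tau_1^{-2\epsilon}=\frac\varphi{8s},\qquad \mathbb E\{\psi_{\tau_1}(x_{t,k})x_{t,l}\}^2\le\tau_1^{2-2\epsilon}\,\mathbb E|x_{t,k}|^{2\epsilon}x_{t,l}^2\le\sigma^2 .
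$$

The second bound also holds with $y_{t,j}$ in place of $x_{t,l}$. Truncation at $\tau_2$ therefore biases each entry of $\widehat Q$ and $\widehat g_j$ by at most $\sigma^2/\tau_2=\sigma\sqrt{\Lambda/T_{\rm eff}}$.

The centered summands of any entry are bounded by $2\tau_2$ and are functions of $r_{t-p},\dots,r_t$. Their mixing coefficients are at most $e^{-2ch}$ for some $c>0$, since they decay geometrically and never exceed $1/4$. Their covariance at lag $h$ is at most $\min\{\sigma^2,16\tau_2^2e^{-2ch}\}$ in absolute value. As $\tau_2^2\le\sigma^2T$, the quantity $v^2$ in Lemma E.2 is at most $C\sigma^2\log T$.

Apply that lemma with $x$ a large multiple of $\sigma\sqrt{T\Lambda}\log T$, and take a union bound over at most $2(D+1)^2$ entries. With probability at least $1-\delta$, all entries of $\widehat Q-Q$ and $\widehat g_j-g_j$ are at most $C'\sigma\sqrt{\Lambda/T_{\rm eff}}$ in absolute value.

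On this event $\theta^*_j$ is feasible, so $\|\check\theta_j\|_1\le\|\theta_j^*\|_1$. It follows that $\Delta_j=\check\theta_j-\theta_j^*$ satisfies $\|\Delta_j\|_1\le2\sqrt s\|\Delta_j\|_2$ and $\|Q\Delta_j\|_\infty=\|Q\check\theta_j-g_j\|_\infty\le2\lambda'$. Hence

$$
\varphi\|\Delta_j\|_2^2\le\Delta_j^\top\Gamma_x\Delta_j\le2\lambda'\|\Delta_j\|_1+\frac{\varphi}{8s}\|\Delta_j\|_1^2\le4\sqrt s\lambda'\|\Delta_j\|_2+\frac\varphi2\|\Delta_j\|_2^2 .
$$

Thus $\|\Delta_j\|_2\le8\sqrt s\lambda'/\varphi$. Summing the squares over $j$ and substituting for $\lambda'$ and $\sigma$ proves the theorem. ∎

**Proof of Corollary 1.** By Theorem 1, $\max|\widehat F-F|\le C\lambda\le a_*^2/2$. Since $F(a,a;f,f)=2A_{af}^2$, both $F(a,a;f,f)$ and $\widehat F(a,a;f,f)$ are at least $a_*^2$ at the selected pair. Replace $A$ by $-A$ if necessary, so that $A_{af}>0$. Direct substitution shows that (7), evaluated at $F$, equals $A_{bg}$.

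The right side of (7) is a function of four values of $\widehat F$. Consider the convex set where all four are at most $3a_*^2$ in magnitude and $\widehat F(a,a;f,f)\ge a_*^2$. On this set the partial derivatives are $O(1/a_*)$. Hence $\|\bar A-A\|_{\infty,\infty}\le\lambda''$, where $\lambda''=C\lambda/a_*$.

If a nonzero entry of $A$ is discarded, then some null entry in the same row is kept. The discarded entry thus has magnitude at most $\lambda''$ in $\bar A$, and at most $2\lambda''$ in $A$. Each row of $\widehat A-A$ therefore has at most $2s_A$ nonzero entries, each bounded by $2\lambda''$. ∎

## D Proofs of Primary Lemmas

**Proof of Lemma B.1.** Let $\mathcal A_i(X)=\sum_kA_{ik}XA_{ik}^\top$ and $\mathcal B=\sum_i\rho^{-i}\mathcal A_i$. These maps and their adjoints $\mathcal A_i^*,\mathcal B^*$ preserve positive semidefiniteness. Iterating Assumption 2 gives $\sum_{m\ge0}\mathcal B^m(\Omega)\preceq\Xi$. Fix an asset $a$ and define

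$$
P_0=\sum_{m\ge0}(\mathcal B^*)^m(\iota_a\iota_a^\top),\qquad P_i=\sum_{i'=i+1}^p\rho^{i-i'}\mathcal A_{i'}^*(P_0)\quad(1\le i\le p).
$$

The series converges because $\Omega\succ0$ and its partial sums $P$ satisfy $\operatorname{tr}(P\Omega)\le M_2$. Since $P_0=\iota_a\iota_a^\top+\mathcal B^*(P_0)$, we have $\mathcal A_i^*(P_0)+P_i\preceq\rho P_{i-1}$ for $1\le i\le p$. Hence $V_t=\sum_{i=0}^{p-1}r_{t-i}^\top P_ir_{t-i}$ satisfies $V_t\ge r_{t,a}^2$ and

$$
\mathbb E_{t-1}V_t=\operatorname{tr}(P_0\Omega)+\sum_{i=1}^pr_{t-i}^\top\{\mathcal A_i^*(P_0)+P_i\}r_{t-i}\le M_2+\rho V_{t-1}. \tag{D.1}
$$

Given $\mathcal F_{t-1}$, the spectral theorem writes $V_t$ as a nonnegative combination of $1$ and squares of unit projections of $\eta_t$. Minkowski's inequality and Assumption 1 give $\mathbb E_{t-1}V_t^{1+\epsilon}\le\kappa(\mathbb E_{t-1}V_t)^{1+\epsilon}$.

Put $U_t=V_t^{1+\gamma}$. By Hölder's inequality, convexity and $\kappa^{\gamma/\epsilon}\le\rho^{-1/2}$,

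$$
\mathbb E_{t-1}U_t\le\kappa^{\gamma/\epsilon}\Big\{\rho V_{t-1}+(1-\rho)\frac{M_2}{1-\rho}\Big\}^{1+\gamma}\le\sqrt\rho\,U_{t-1}+C .
$$

Iteration and Jensen's inequality give $\mathbb E\min\{U_t,x\}\le\mathbb E\min\{\rho^{m/2}U_{t-m}+C,x\}$ for every $x>0$. The variables $U_{t-m}$ are bounded in probability, by covariance stationarity. Letting $m\to\infty$ and then $x\to\infty$ gives $\mathbb EU_t\le C$.

Let $\vartheta=(1-\sqrt\rho)/2$ and

$$
G_t^a=1+M_2+\sum_{i=1}^p\vartheta^{i-p}U_{t-i}.
$$

Then $\mathbb EG^a_t\le C$ and $\mathbb E_{t-1}G_{t+1}^a\le(\sqrt\rho+\vartheta)G_t^a+C$. Also $G_t^a\ge|r_{t-i,a}|^{2+2\gamma}$ for $1\le i\le p$, and (D.1) gives $\Sigma_{t,aa}\le M_2+V_{t-1}\le G_t^a$. Set $G_{t,0}=1$, and $G_{t,l}=(G_t^a+G_t^b)/2$ when $x_{t,l}=r_{t-i,a}r_{t-i,b}$. The claims follow with $\rho_1=\sqrt\rho+\vartheta$. ∎

**Proof of Lemma B.2.** Put $Y_t=(1-\rho_1)W_t/(1+W_t)-C\bar\pi$, where $C$ is the constant in Lemma B.1. For $t>t_0$,

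$$
\mathbb E_{t-1}(1+W_{t+1})\le1+\rho_1W_t+C\bar\pi\le(1+W_t)(1-Y_t)\le(1+W_t)e^{-Y_t}.
$$

Thus $(1+W_t)\exp(\sum_{t_0<t'<t}Y_{t'})$ is a supermartingale with respect to $(\mathcal F_{t-1})_{t>t_0}$. Since $\pi_l\le\bar\pi$ for all $l$, its initial expectation is at most $1+(D+1)C\bar\pi\le(D+1)e^{C\bar\pi}$. By Markov's inequality, with probability at least $1-(D+1)e^{-\chi}$,

$$
(1-\rho_1)\sum_{t=t_0+1}^{t_0+n'}\frac{W_t}{1+W_t}\le C(n'+1)\bar\pi+\chi .
$$

It remains to note that $\min\{1,W\}\le2W/(1+W)$. ∎

**Proof of Lemma B.3.** Fix a block $I_h=\{t_1+1,\dots,t_1+L\}$. The vector $v=v_h$ is $\mathcal F_{t_1}$-measurable, and $\|v\|_1\le1$.

*Times with a small envelope.* Define $W_t=\sum_l\pi_lG_{t,l}$ with

$$
\pi_l=|v_l|+|\Delta_{aa,l}|+|\Delta_{bb,l}|+\mathbb 1\{l=l_a\}+\mathbb 1\{l=l_b\}.
$$

If $\Theta\equiv0$, then $w_t=1$ for all $t$, and we take $\pi_l=|v_l|$ instead. In both cases $\|\pi\|_1\le5$. By Lemma B.1, (B.1) and $x_t^\top\theta_{aa}=\Sigma_{t,aa}-x_t^\top\Delta_{aa}$,

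$$
W_t\le H\quad\Longrightarrow\quad w_t=1\ \text{ and }\ |v^\top(x_t-\tilde x_t)|\le HT^{-4\beta}.
$$

Take $H\ge80pC_0/\nu$. Apply Lemma B.2 to $\pi/H$ with $\chi=\nu L/(16pC_0)$. Except with probability $(D+1)e^{-cL}$, at most $\nu L/(8p)$ times in $I_h$ have $W_t>H$.

*Times with a large projection.* Consider $t=t_1+1+ip$ for $1\le i\le\lfloor(L-1)/p\rfloor$. The event $|v^\top x_t|\ge\nu|v_k|$ belongs to $\mathcal F_{t_1+ip}$. By Assumption 3, it has probability at least $\nu$ given $\mathcal F_{t_1+(i-1)p}$. By the Azuma–Hoeffding inequality, at least $\nu L/(4p)$ of these events occur, except with probability $e^{-cL}$.

Both counts hold in every block except with probability $L(D+2)e^{-cL}$. This is at most $\delta'$ for large $T$, since $L\asymp\sqrt T$ and $\Lambda\le T^{1/3}$. Suppose that they hold. Then $\sum_{t\in I}w_t\ge n/2$. Moreover, each block contains at least $\nu L/(8p)=L/(\nu Z)$ times with $w_t=1$ and $|v_h^\top\tilde x_t|\ge\nu|v_{h,k}|-HT^{-4\beta}$. By (4),

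$$
v_h^\top(S_h-S_{h-1})=v_{h,k}-\frac ZL\sum_{t\in I_h}w_t|v_h^\top\tilde x_t|\le\frac H\nu T^{-4\beta}. \tag{D.2}
$$

*The potential.* Let $\Psi_h=\sum_l\cosh(\mu S_{h,l})$. We have $\mu\|S_h-S_{h-1}\|_\infty\le2\mu Z\tau_0=\sqrt{\Lambda/L}\le1$. The inequality $\cosh(x+y)\le(1+y^2)\cosh x+y\sinh x$ holds for $|y|\le1$. Together with (D.2), it gives

$$
\Psi_h\le\Psi_{h-1}\big(1+\Lambda/L+C\mu T^{-4\beta}\big).
$$

Since $\Psi_0=D+1$ and $\exp(\mu\|S_L\|_\infty)\le2\Psi_L$, we obtain from (A.1)

$$
\frac{\|S_L\|_\infty}L\le\frac{2\Lambda}{\mu L}+CT^{-4\beta}=4Z\tau_0\sqrt{\Lambda/L}+CT^{-4\beta}\le CT^{-4\beta}.
$$

Finally, $S_L/L=\iota_k-n^{-1}\sum_{t\in I}z_t\tilde x_t$. ∎

**Proof of Lemma B.4.** Put $f_t=\tilde x_t^\top\Delta_j$, $\bar H=H+\tau_0R$, and

$$
q_t=\sum_l\big(|\Delta_{j,l}|+|\Delta_{aa,l}|+|\Delta_{bb,l}|\big)\,|x_{t,l}-\tilde x_{t,l}| .
$$

Write $e_{t,j}=\sigma_t\xi_t$ with $\sigma_t=(\Sigma_{t,aa}\Sigma_{t,bb})^{1/2}$. Given $\mathcal F_{t-1}$, the variable $\xi_t$ is a centered product of two unit projections of $\eta_t$. Hence

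$$
\mathbb E_{t-1}\xi_t=0,\qquad \mathbb E_{t-1}|\xi_t|\le2,\qquad \mathbb E_{t-1}|\xi_t|^{1+\epsilon}\le4\kappa .
$$

Work on the $\mathcal F_{t-1}$-measurable event $\{w_t=1\}$. There $\sigma_t\le\bar H+q_t$ and $|f_t|\le\bar H$. Let

$$
Y_t=\min\{\sigma_t,\bar H\}\,\xi_t+f_t,\qquad u_t'=\psi_\tau(Y_t).
$$

Then $\mathbb E_{t-1}Y_t=f_t$ and $\mathbb E_{t-1}|Y_t|^{1+\epsilon}\le C\bar H^{1+\epsilon}$. It follows that

$$
|\mathbb E_{t-1}u'_t-f_t|\le C\bar H^{1+\epsilon}\tau^{-\epsilon},\qquad \mathbb E_{t-1}u_t'^2\le C\bar H^{1+\epsilon}\tau^{1-\epsilon}. \tag{D.3}
$$

The actual residual $\sigma_t\xi_t+x_t^\top\Delta_j$ differs from $Y_t$ by at most $q_t(1+|\xi_t|)$. Since $\psi_\tau$ is 1-Lipschitz and bounded by $\tau$,

$$
\mathbb E_{t-1}|u_t-u_t'|\le\min\{2\tau,3q_t\},\qquad u_t^2\le u_t'^2+2\tau|u_t-u_t'|. \tag{D.4}
$$

Let $X_t=z_tu_t/(Z\tau)$, so that $|X_t|\le1$. By (D.3) and (D.4),

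$$
\Big|\mathbb E_{t-1}X_t-\frac{z_tf_t}{Z\tau}\Big|+\mathbb E_{t-1}X_t^2\le C(\bar H/\tau)^{1+\epsilon}+C\min\{1,q_t/\tau\}.
$$

This also holds on $\{w_t=0\}$, where $z_t=0$.

Take $\chi=\log\{(D+3)/\delta'\}\le C\Lambda$. By (B.1), $q_t/\tau\le\sum_l\pi_lG_{t,l}$ for $\mathcal F_{t_0}$-measurable weights with $\|\pi\|_1\le3RT^{-4\beta}/\tau$. Lemmas B.2 and E.1 then give, with probability at least $1-\delta'$,

$$
\Big|\frac1n\sum_{t\in I}z_t(u_t-f_t)\Big|\le C\Big(\bar H^{1+\epsilon}\tau^{-\epsilon}+T^{-4\beta}R+\frac{\tau\Lambda}n\Big)\le C\big(\lambda+\tau_0^2R^{1+\epsilon}\lambda+T^{-4\beta}R\big).
$$

Finally, $\tau_0^2R^\epsilon\lambda\le T^{\epsilon/12+2\beta-\epsilon/3}\le T^{-4\beta}$, because $6\beta\le\epsilon/4$. ∎

## E Technical Lemmas

Lemma E.1 is a standard martingale bound. Lemma E.2 is Theorem 2 of Merlevède et al. (2009).

**Lemma E.1.** *Let $X_t$, $t\in I$, be adapted with $|X_t|\le1$. With probability at least $1-2e^{-\chi}$,*

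$$
\Big|\sum_{t\in I}(X_t-\mathbb E_{t-1}X_t)\Big|\le\sum_{t\in I}\mathbb E_{t-1}X_t^2+\chi .
$$

*Proof.* Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb E_{t-1}e^{\pm X_t}\le\exp(\pm\mathbb E_{t-1}X_t+\mathbb E_{t-1}X_t^2)$. Apply Markov's inequality to the two resulting supermartingales. ∎

**Lemma E.2.** *Let $X_1,X_2,\dots$ be centered, with $|X_t|\le B$ and mixing coefficients $\alpha(h)\le e^{-2ch}$. Put $v^2=\sup_t\{\operatorname{Var}X_t+2\sum_{t'>t}|\operatorname{Cov}(X_t,X_{t'})|\}$. There is $c'>0$, depending only on $c$, such that for $T\ge2$ and $x>0$,*

$$
\mathbb P\Big(\Big|\sum_{t=1}^TX_t\Big|\ge x\Big)\le2\exp\Big(-\frac{c'x^2}{v^2T+B^2+xB\log^2T}\Big).
$$
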